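Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Entropy Generalization Bound for the Information Bottleneck

**Abstract:** Information bottleneck methods choose a representation $T$ from a sample, so the empirical information between $T$ and the label $Y$ must be close to its true value for all encoders at once. The main theorem of Ni, Lan, Liu and Ma bounds this gap in terms of the entropies of $T$. We give a short proof based on one observation: a relative error in the probabilities causes at most the same relative error in the entropy. The proof uses only the inequalities of Gibbs, Cauchy–Schwarz and McDiarmid. It yields the theorem as stated, for every sample size $m$ and with no factor $\log m$. The same argument recovers the explicit constants of the original proof, with two of them reduced to zero and one corrected for the class sample sizes. An example shows that a correction is necessary.

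## 1. Introduction

The information bottleneck principle asks for an encoder $p(t|x)$ whose output $T$ compresses the input $X$ and remains informative about the label $Y$. Relevance is measured by $I(Y;T)$. Compression is measured by $I(X;T)$ in the information bottleneck (IB) [1] and by $H(T)$ in the deterministic information bottleneck (DIB) [2]. Because the encoder is fitted to data, the error in estimating $I(Y;T)$ has to be controlled uniformly over encoders.

Shamir et al. [3] gave such a bound in terms of $I(X;T)$. Martini and Nemenman [4] estimated the errors of related objectives in terms of alphabet sizes. Diaz et al. [5] obtained uniform rates $O(1/\sqrt m)$ for several information measures other than Shannon's. Ni et al. [6] gave a bound in terms of $H(T)$ and $H(T|Y)$, which motivates their elastic information bottleneck. That bound is the subject of this paper.

The only earlier proof known to us is the one in [6], which adapts [3]. It bounds each entropy difference coordinatewise through the modulus of continuity of $u\log u$, passes to variances, and then needs further inequalities to reassemble an entropy. These steps can be avoided. If two distributions satisfy $q\le cq'$ pointwise, then Gibbs' inequality gives

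$$H(q)\le \sum_t q(t)\log\frac1{q'(t)}\le cH(q').$$

Measuring the sampling error in relative terms therefore makes the entropy appear at once.

We claim no novelty for this inequality. It is an instance of the change-of-measure argument of Holley and Stroock [7]. Xu [8] used the variational form of entropy to bound entropy differences, and Batu et al. [9] used relative errors of probabilities to approximate entropy multiplicatively. The plan of passing an $\ell_2$ concentration bound through an arbitrary encoder comes from [3]. By combining these ideas, this paper contributes the following.

- A short, complete proof of the theorem of [6], through a stronger inequality (Section 3.1 and Appendix A.1).
- A term-by-term comparison with the explicit constants in the appendix of [6] (Section 3.2), and an example showing that those constants need a correction (Section 4).

## 2. Problem Formulation

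Let $p(x,y)$ be a distribution on a finite set $\mathcal X\times\mathcal Y$, with labels of probability zero discarded. Let $\hat p(x,y)$ be the empirical distribution of $m\ge1$ independent draws. Almost surely its support lies in that of $p$, and we assume this throughout. Marginals are written $p_X$ and $p_Y$.

A representation $T$ is given by an encoder $p(t|x)$ into a finite set $\mathcal T$. Quantities without a hat are computed under $p(x,y)p(t|x)$, and quantities with a hat under $\hat p(x,y)p(t|x)$. For a label absent from the sample, set $\hat p(x|y)=p(x|y)$; this does not affect $\hat H(T|Y)$. We write $H(T|y)$ for the entropy of $T$ given $Y=y$. Logarithms are natural, and $\delta\in(0,1)$.

As in [6], the minimum of a distribution means its smallest nonzero value. Put

$$a=\min_x p(x),\qquad b=\min_{x,y}p(x|y),\qquad \tau=\min_t p(t),\qquad \sigma=\min_{t,y}p(t|y).$$

The quantity to be bounded is the source generalization gap

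$$\mathrm{SG}=|I(Y;T)-\hat I(Y;T)|.$$

## 3. Main Results

### 3.1. Source Generalization Bound

The statement to be proved is Theorem 3 of [6].

**Theorem 1** (The previous generalization bound). *For any $p(x,y)$, with probability at least $1-\delta$, every $T$ satisfies*

$$\mathrm{SG}\le\frac1{\sqrt m}\Big((C_1+C_3)\sqrt{|\mathcal T|-1}+C_2H(T)+C_4H(T|Y)+C_5\sqrt{\big(\log|\mathcal T|-\hat H(T|Y)\big)\hat H(T|Y)}\Big),\tag{1}$$

*where $C_1,\dots,C_5$ are functions of $\delta,|\mathcal Y|,a,b,\tau,\sigma$ alone.*

We use two lemmas, each proved in a few lines in Appendix A.1. The first makes the observation of the introduction precise. The second is standard, and a version with larger constants appears in [3].

**Lemma 1** (Relative error of entropy). *Let $r,\hat r$ be distributions on $\mathcal X$ with $\operatorname{supp}\hat r\subseteq\operatorname{supp}r$. Let $s,\hat s$ be the distributions they induce on $\mathcal T$ through the same encoder. For all weights $w,\hat w\ge0$,*

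$$|\hat wH(\hat s)-wH(s)|\le\frac{\|\hat w\hat r-wr\|_2}{\sqrt{\min r\cdot\min s}}\,H(s).$$

**Lemma 2** (Sampling error). *Let $\hat\rho$ be the empirical distribution of $m$ independent draws from a distribution $\rho$ on a finite set. With probability at least $1-\delta$,*

$$\|\hat\rho-\rho\|_2\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt m}.$$

**Theorem 2** (The new generalization bound). *Let $K=1+\sqrt{\log(2/\delta)}$. For any $p(x,y)$ and any $m\ge1$, with probability at least $1-\delta$, every $T$ satisfies*

$$\mathrm{SG}\le\frac K{\sqrt m}\left(\frac{H(T)}{\sqrt{a\tau}}+\frac{\big(\sum_yH(T|y)^2\big)^{1/2}}{\sqrt{b\sigma}}\right).\tag{2}$$

*In particular, Theorem 1 holds with*

$$C_2=\frac K{\sqrt{a\tau}},\qquad C_3=K\sqrt{\frac{|\mathcal Y|}{b\sigma}},\qquad C_1=C_4=C_5=0.\tag{3}$$

**Proof.** Apply Lemma 2 to the marginal and to the joint distribution, each with failure probability $\delta/2$. With probability at least $1-\delta$, both $\|\hat p_X-p_X\|_2$ and $\|\hat p-p\|_2$ are at most $K/\sqrt m$. This event does not involve the encoder. Assume it holds, and take any $T$.

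Lemma 1 with $r=p_X$, $\hat r=\hat p_X$ and $w=\hat w=1$ gives

$$|\hat H(T)-H(T)|\le\frac{K}{\sqrt{ma\tau}}\,H(T).\tag{4}$$

For each label $y$, Lemma 1 with $r(x)=p(x|y)$, $\hat r(x)=\hat p(x|y)$, $w=p(y)$ and $\hat w=\hat p(y)$ gives

$$|\hat p(y)\hat H(T|y)-p(y)H(T|y)|\le\frac{\|\hat p(\cdot,y)-p(\cdot,y)\|_2}{\sqrt{b\sigma}}\,H(T|y).$$

The squares of the norms on the right sum to $\|\hat p-p\|_2^2$. Summing over $y$ and applying Cauchy–Schwarz,

$$|\hat H(T|Y)-H(T|Y)|\le\frac{K}{\sqrt{mb\sigma}}\Big(\sum_yH(T|y)^2\Big)^{1/2}.\tag{5}$$

Since $I(Y;T)=H(T)-H(T|Y)$, and likewise with hats, adding (4) and (5) proves (2).

Finally, $\log(1+u^2)\le u$ for $u\ge0$, because the left side vanishes at zero and has derivative at most one. Hence $H(T|y)\le\log|\mathcal T|\le\sqrt{|\mathcal T|-1}$, and (2) implies (1) with the constants (3). □

Table 1 sets the two arguments side by side.

**Table 1.** Ingredients of the two proofs.

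| Step | Proof in [6] | Present proof |
|---|---|---|
| Concentration | Two marginals and every class | One marginal and the joint distribution |
| Splitting the gap | Three terms | Two terms, both covered by Lemma 1 |
| From probabilities to entropy | Modulus of continuity, a variance bound, an auxiliary inequality proved by cases, and Jensen's inequality | Gibbs' inequality |
| Conditions on $m$ | Four | None |

### 3.2. Comparison of Explicit Constants

Theorem 1 needs nothing further. However, the appendix of [6] also computes values for the constants, and these are not comparable term by term with (3). We show that Lemma 1 recovers this quantitative information as well.

Suppose every label occurs in the sample, as that computation requires. Put

$$D=2+\sqrt{2\log\big((|\mathcal Y|+2)/\delta\big)},\qquad \kappa=\big(\min_y\hat p(y)\big)^{-1/2}.$$

The values in [6] are

$$C_1^*=\frac D{\sqrt a}\log\frac{\sqrt{ma}}D,\quad C_2^*=\frac D{\sqrt{a\tau}},\quad C_3^*=\frac D{\sqrt b}\log\frac{\sqrt{mb}}D,\quad C_4^*=\frac D{\sqrt{b\sigma}},\quad C_5^*=\kappa D.\tag{6}$$

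They are derived under the sample size conditions (A37)–(A40) of that paper, which make $C_1^*$ and $C_3^*$ nonnegative. Unlike the constants announced in Theorem 1, they depend on $m$ and on the sample.

**Proposition 1.** *Suppose that every label occurs and that, for some $\lambda>0$,*

$$\|\hat p_X-p_X\|_2,\ \|\hat p_Y-p_Y\|_2\le\frac D{\sqrt m},\qquad \|\hat p_{X|y}-p_{X|y}\|_2\le\frac{\lambda D}{\sqrt m}\quad\text{for all }y.\tag{7}$$

*Then every $T$ satisfies (1) with*

$$(C_1,C_2,C_3,C_4,C_5)=(0,\ C_2^*,\ 0,\ \lambda C_4^*,\ C_5^*).$$

*For $\lambda=\kappa$, the probability that every label occurs but (7) fails is at most $\delta$.*

The proof is in Appendix A.2. The argument of [6] works on the event (7) with $\lambda=1$. On that same event, Proposition 1 gives the same bound with the whole $\sqrt{|\mathcal T|-1}$ term deleted and with no condition on $m$.

The choice $\lambda=1$ treats each class as if it contained $m$ observations, whereas class $y$ contains $m\hat p(y)$. The factor $\kappa$ accounts for this difference.

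## 4. A Toy Example

The following example, verified in Appendix A.3, shows that the uncorrected values (6) cannot be obtained by any proof. It concerns those values only and is consistent with Theorem 1.

**Proposition 2.** *Fix $\delta$. Let $N=2\lceil\log^2k\rceil$ and $m=Nk/2$. Let $X$ and $Y$ be independent and uniform on $N$ and $k$ points, respectively, and take $T=X$. With probability tending to one as $k\to\infty$, every label occurs, $\kappa=(1+o(1))\sqrt k$, and*

$$\mathrm{SG}\ge\log2-o(1).$$

*On the same event, the right side of (1) with the values (6) tends to zero. This remains true when $C_1^*,\dots,C_4^*$ are all multiplied by $\sqrt k/\log^3k$.*

Here $D/\sqrt{ma}=D/\sqrt{mb}\to0$, so the sample size conditions of [6] hold for large $k$. Thus, with $C_5^*$ kept fixed, the factor $\kappa$ in Proposition 1 is necessary in this example up to logarithmic factors.

## 5. Conclusions and Future Work

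The entropy generalization bound follows from two facts. An $\ell_2$ error at the input of an encoder gives a relative error at its output, and entropy inherits that relative error. This proves the theorem of Ni et al. for all sample sizes and shows that its $\sqrt{|\mathcal T|-1}$ term can be dispensed with.

As in [6], the constants depend on the encoder through $\tau$ and $\sigma$. A comparison of IB and DIB based on this bound must therefore track these two quantities as well as the entropies. We have not determined the best possible dependence on them.

## Appendix A. Missing Proofs

*Appendix A.1. The Two Lemmas*

**Proof of Lemma 1.** Put $\eta=\|\hat w\hat r-wr\|_2/\sqrt{\min r\cdot\min s}$, and let $x$ range over $\operatorname{supp}r$. For each $t$, the number $s(t)$ is either zero or at least $\min s$, so

$$\sum_xp(t|x)^2\le\sum_xp(t|x)\frac{r(x)}{\min r}=\frac{s(t)}{\min r}\le\frac{s(t)^2}{\min r\cdot\min s}.$$

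Applying Cauchy–Schwarz to $\hat w\hat s(t)-ws(t)=\sum_xp(t|x)\big(\hat w\hat r(x)-wr(x)\big)$ now gives the pointwise bounds

$$(w-\eta)\,s\le\hat w\,\hat s\le(w+\eta)\,s.\tag{A1}$$

If distributions $q,q'$ satisfy $\alpha q\le\beta q'$ with $\beta\ge0$, then $\alpha H(q)\le\beta H(q')$. This is trivial for $\alpha\le0$. For $\alpha>0$ we have $\operatorname{supp}q\subseteq\operatorname{supp}q'$, and summing over the latter set,

$$\alpha H(q)\le\sum_t\alpha q(t)\log\frac1{q'(t)}\le\beta H(q').$$

The first step is Gibbs' inequality $D_{KL}(q\|q')\ge0$, and the second uses $\log(1/q'(t))\ge0$. Applying this to both inequalities in (A1) gives

$$(w-\eta)H(s)\le\hat wH(\hat s)\le(w+\eta)H(s).\qquad\square$$

**Proof of Lemma 2.** McDiarmid's inequality [10] concerns a function $f$ of $m$ independent variables that changes by at most $c$ when one variable is changed. It states that $\Pr(f>\mathbb Ef+u)\le\exp(-2u^2/(mc^2))$ for $u>0$. For $f=\|\hat\rho-\rho\|_2$ we may take $c=\sqrt2/m$, and

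$$(\mathbb Ef)^2\le\mathbb Ef^2=\frac1m\sum_i\rho_i(1-\rho_i)\le\frac1m.$$

Choose $u=\sqrt{\log(1/\delta)/m}$. □

*Appendix A.2. Explicit Constants*

**Proof of Proposition 1.** Write $h_y=\hat H(T|y)$ and $h=\hat H(T|Y)=\sum_y\hat p(y)h_y$. Following [3,6], split the gap as

$$\mathrm{SG}\le|H(T)-\hat H(T)|+\sum_yp(y)\,|H(T|y)-h_y|+\Big|\sum_y\big(p(y)-\hat p(y)\big)(h_y-h)\Big|,$$

where $h$ may be subtracted because $\sum_y(p(y)-\hat p(y))=0$. By (7) and Lemma 1 with unit weights, the first two terms are at most $C_2^*H(T)/\sqrt m$ and $\lambda C_4^*H(T|Y)/\sqrt m$.

The third term is handled as in [6]. Since $\kappa^2\hat p(y)\ge1$ and $0\le h_y\le\log|\mathcal T|$,

$$\sum_y(h_y-h)^2\le\kappa^2\Big(\sum_y\hat p(y)h_y^2-h^2\Big)\le\kappa^2(\log|\mathcal T|-h)h.$$

Cauchy–Schwarz therefore bounds the third term by $C_5^*\sqrt{(\log|\mathcal T|-h)h/m}$.

For the last assertion, apply Lemma 2 with failure probability $\delta/(|\mathcal Y|+2)$ to each marginal and to each observed class. Conditionally on the sequence of labels, the inputs in class $y$ are $m\hat p(y)$ independent draws from $p_{X|y}$. The resulting bound for that class is at most $D/\sqrt{m\hat p(y)}\le\kappa D/\sqrt m$. A union bound completes the proof. □

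*Appendix A.3. The Toy Example*

**Proof of Proposition 2.** We use the Chernoff bound $\Pr(|B-\mu|>\theta\mu)\le2e^{-\theta^2\mu/3}$, valid for a binomial variable $B$ with mean $\mu$ and $0<\theta\le1$. For large $k$, each of the $N+k$ marginal counts has mean at least $\log^2k$. Take $\theta=(\log k)^{-1/4}$. By a union bound, with probability tending to one, every count lies between $1-\theta$ and $1+\theta$ times its mean.

On this event every label occurs and $\kappa=(1+o(1))\sqrt k$. Entropy is at least minus the logarithm of the largest probability, and $\hat p$ has at most $m$ atoms. Hence

$$\hat I(Y;T)=\hat H(X)+\hat H(Y)-\hat H(X,Y)\ge\log\frac{Nk}{(1+\theta)^2m}=\log2-o(1),$$

whereas $I(Y;T)=0$.

For the right side of (1), note that $a=b=\tau=\sigma=1/N$ and $D=O(\sqrt{\log k})$. For large $k$, each of $C_1^*,\dots,C_4^*$ contributes at most

$$D\sqrt{2N/k}\,\log k=O\big(k^{-1/2}\log^{5/2}k\big).$$

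This tends to zero even after multiplication by $\sqrt k/\log^3k$. The contribution of $C_5^*$ is at most

$$\frac{\kappa D\log N}{\sqrt m}=O\Big(\frac{\log\log k}{\sqrt{\log k}}\Big),$$

which also tends to zero. □
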